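\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\D{\mathbb D}
\def\P{\mathcal P}
\def\L{\mathcal L}
\def\dd{\mathrm d}
\def\eps{\varepsilon}

\title{What Does Evolutional Dropout Minimize?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout is usually explained as stochastic gradient descent on a regularized loss. The evolutional dropout of Li, Gong and Yang samples neurons from a multinomial distribution that is recomputed from their activations on every mini-batch. The noise then depends on the weights, and it is no longer clear that anything is minimized. In this paper, we settle the question for two-layer ReLU networks with the squared loss. We consider all smooth rules $p_i\propto g(|u_i|,\sigma_i)$, where $u_i$ is the outgoing weight of a neuron and $\sigma_i$ is its root mean square activation. We prove that such a rule has an objective if and only if $g=\sqrt{\alpha_0+\alpha_1u^2\sigma^2}$, and that every other rule fails to converge on some training problem, from an open set of initial weights and with arbitrarily small step sizes. For evolutional dropout, $g=\sigma$, the failure is universal. At the usual dropout level, and with arbitrarily small training loss, the predictions at $n$ test inputs can be made to follow any prescribed inward-pointing flow on an $n$-dimensional ball, to any accuracy and for all time.
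\end{abstract}

\section{Introduction}
Dropout regularizes a neural network by multiplying its neurons by a random mask~\cite{srivastava}. Much of its theory rests on one observation. If the law of the mask is fixed, back-propagation returns an unbiased gradient of the expected masked loss, and this loss is the training loss plus a data-dependent penalty~\cite{wager,mianjy}.

Li, Gong and Yang~\cite{lgy} introduced multinomial dropout, which draws $k$ of $d$ features with replacement according to probabilities $p_1,\dots,p_d$. For linear models, they minimized a risk bound and found that $p_i$ should be proportional to the root mean square of the $i$-th feature. Their \emph{evolutional dropout} applies this formula to a hidden layer, using the current mini-batch. This step creates a feedback loop that linear models do not have: the weights determine the probabilities, and the probabilities determine the penalty that moves the weights. Back-propagation treats the mask as a constant and ignores the first half of the loop.

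In this paper, we ask what the resulting algorithm minimizes. One might expect a modified penalty, or at least some quantity that decreases during training. We show that there is none. We also find exactly how the probabilities must be chosen for an objective to exist. The answer is a one-parameter family. At one end is uniform dropout. At the other end is a rule that appears in the supplement of~\cite{lgy} and is set aside there because it involves the unknown optimal weights. In our setting it is evaluated at the current weights.

Our contributions, all for two-layer ReLU networks with the squared loss, are as follows.
\begin{itemize}
\item We classify the smooth sampling rules based on a neuron's outgoing weight and root mean square activation. Each rule either is a stochastic gradient method for an explicit objective, or fails to converge on some training problem.
\item We prove that evolutional dropout can emulate any smooth inward-pointing flow on a ball, including periodic and chaotic ones. This holds for every batch size $m\ge2$ at the dropout level $k=d/2$ used in~\cite{lgy}.
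\item We show that these behaviors occur from open sets of initial weights, and that they hold for the stochastic algorithm over an infinite horizon.
\end{itemize}
Sections~\ref{sec:rel} and~\ref{sec:pre} contain related work and preliminaries. The results are stated in Section~\ref{sec:main}, and the proofs are in the supplement.

\section{Related Work}\label{sec:rel}
We discuss work on the objective of dropout, and then work on learning dynamics that do not converge.

The penalty induced by a fixed mask distribution was studied by Wager et al.~\cite{wager} for generalized linear models and by Mianjy et al.~\cite{mianjy} for linear networks. Senen-Cerda and Sanders~\cite{senen} proved almost sure convergence of projected dropout to stationary sets, for smooth activations and masks whose law does not depend on the weights. Shalova et al.~\cite{shalova}, extending~\cite{lwa}, showed that weak dropout drives a gradient flow along the set of zero loss. Our constructions use the same separation of time scales.

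Adaptive masks go back to Ba and Frey~\cite{ba}. The closest work to ours is that of LeJeune et al.~\cite{lejeune}. For linear regression with independent masks, they showed that any rule making each keep probability an increasing function of the magnitude of its own weight corresponds to a penalty. The easy direction of our Theorem~\ref{thm:1} is an instance of the reweighting identity that they use. Their argument integrates one coordinate at a time. It does not cover probabilities that are normalized across neurons, or the joint training of incoming and outgoing weights. To our knowledge, neither a classification of convergent rules nor a non-convergence result was known in this setting.

Methods that ignore part of a derivative can fail in other contexts. The spiral of Tsitsiklis and Van Roy~\cite{tvr} for temporal-difference learning adapts a parametrization to a rotating field, and our proof of Theorem~\ref{thm:1} follows this idea inside a standard network. Smale~\cite{smale} showed that competing species can have arbitrary dynamics, and Andrade et al.~\cite{andrade} proved an analogue for learning in matrix games. Abbe and Sandon~\cite{abbe} emulate learning algorithms by stochastic gradient descent on specially wired networks. In our results the architecture is standard, and the behavior survives as the step size tends to zero, where a gradient method could not even cycle.

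\section{Preliminaries}\label{sec:pre}
In this section, we define the algorithm and its mean flow, and relate the two.

Let $f_\theta(x)=\sum_{i=1}^du_i(v_i^\top x)_+$, where $\theta=(u_i,v_i)_{i\le d}$ and both layers are trained. Let $\P$ be a finitely supported distribution of examples $(x,y)$, and let $\L(\theta)=\frac12\E_\P(f_\theta(x)-y)^2$. A mini-batch $B$ consists of $m$ independent examples. We write
\[
a_B(v)=\Big(\frac1m\sum_{(x,y)\in B}(v^\top x)_+^2\Big)^{1/2},\qquad \sigma_i=a_B(v_i),\qquad a_i=|u_i|\sigma_i .
\]

\begin{definition}(\textbf{Adaptive Multinomial Dropout})
A \emph{rule} is a continuous function $g:[0,\infty)^2\to[0,\infty)$ that is smooth and positive on $(0,\infty)^2$, with $g(\cdot,0)$ smooth on $(0,\infty)$. At step $t$, draw $B$ and set
\[
g_i=g(|u_i|,\sigma_i),\qquad S=\sum_ig_i,\qquad p_i=g_i/S .
\]
For each example in $B$, draw $(k_1,\dots,k_d)\sim Mult(p_1,\dots,p_d;k)$ and multiply neuron $i$ by $k_i/(kp_i)$. Update $\theta_{t+1}=\theta_t-\eta_t\widehat G_t$, where $\widehat G_t$ is the gradient of the masked mini-batch loss with the multipliers held fixed.
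\end{definition}
\noindent{\bf Remark:} Uniform dropout is $g=1$, and evolutional dropout is $g=\sigma$. Holding the multipliers fixed is the back-propagation prescribed in~\cite{lgy}. A neuron with $\sigma_i=0$ has no output and no gradient on $B$, and its terms are read as zero wherever we divide by $g_i$ or $p_i$.

\medskip
We call $\theta$ \emph{regular} if $u_i\ne0$ and $v_i^\top x\ne0$ for all $i$ and all training inputs $x$. On regular weights, $G(\theta)=\E[\widehat G_t\mid\theta_t=\theta]$ is smooth. The \emph{mean flow} is $\dot\theta=-G(\theta)$, and a dot denotes the derivative along it. It is convenient to use the coordinates
\[
s_i=\operatorname{sign}u_i,\qquad w_i=|u_i|v_i,\qquad \Delta_i=\|v_i\|^2-u_i^2 .
\]
Then $f=\sum_is_i(w_i^\top x)_+$ and $a_i=a_B(w_i)$, and $|u_i|$ is the positive root of $u^4+\Delta_iu^2=\|w_i\|^2$.

\begin{prop}\label{prop:1}
On regular weights,
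\begin{equation}\label{eq:G}
G=\nabla\L+\frac1k\Big(\E_B\Big[S\sum_i\frac{a_i}{g_i}\nabla a_i\Big]-\frac12\nabla\E_\P f^2\Big).
\end{equation}
The mean flow conserves each $\Delta_i$, and
\begin{equation}\label{eq:w}
\dot w=-M\Big[\nabla_w\L+\frac1k\Big(\Omega-\frac12\nabla_w\E_\P f^2\Big)\Big],\qquad
\Omega_i=\E_B\Big[S\frac{a_i}{g_i}\nabla a_B(w_i)\Big],
\end{equation}
where $M$ is block diagonal with blocks $M_i=u_i^2I+v_iv_i^\top$.
\end{prop}

\begin{definition}(\textbf{Trap})
A \emph{trap} is a compact set $K=\{\theta\in O:V_b(\theta)\le1\text{ for all }b\}$, where $O$ is an open set of regular weights and the $V_b$ are finitely many smooth functions on $O$. We require that $K^\circ=\{\theta\in O:V_b(\theta)<1\text{ for all }b\}$ is nonempty, and that for some $\iota>0$ and every $b$ we have $\dot V_b\le0$ on $K\cap\{V_b\ge1-\iota\}$.
\end{definition}

The mean flow started in the open set $K^\circ$ never leaves $K$. The next proposition, a stochastic approximation estimate of a standard kind~\cite{kushner}, transfers this to the algorithm.

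\begin{prop}\label{prop:2}
Let $K$ be a trap, $\theta_1\in K^\circ$, $\eps>0$, and let $\varphi$ be a smooth vector-valued function near $K$. There is a constant $C$ such that, for all deterministic step sizes $\eta_t>0$, with probability at least $1-C\sum_t\eta_t^2$ all iterates lie in $K$ and
\begin{equation}\label{eq:track}
\Big\|\varphi(\theta_t)-\varphi(\theta_s)-\sum_{i=s}^{t-1}\eta_i\dot\varphi(\theta_i)\Big\|\le\eps\qquad\text{for all }s<t .
\end{equation}
\end{prop}
\noindent{\bf Remark:} Suppose that $G$ has no zero in $K$ and $\sum_t\eta_t=\infty$. Taking $\varphi(\theta)=\theta$ shows that on this event the iterates are bounded and do not converge. With $\eta_t=\eta/t$, the probability of the event tends to one as $\eta\to0$.

\section{Learning with Adaptive Multinomial Dropout}\label{sec:main}
In this section, we first determine which rules converge. We then describe what evolutional dropout can do instead.

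\subsection{Rules That Converge}
\begin{theorem}\label{thm:1}
Fix a rule $g$ and a batch size $m\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $g(u,\sigma)=\sqrt{\alpha_0+\alpha_1u^2\sigma^2}$ for constants $\alpha_0,\alpha_1\ge0$, not both zero.
\item[(b)] For all $\P,d,k$, the field $G$ is locally a gradient on the regular weights.
\item[(c)] For all $\P,d,k$, every trajectory of the mean flow that stays in a compact set of regular weights converges.
\end{enumerate}
If they hold, then $G=\nabla\mathcal F$, where
\begin{equation}\label{eq:F}
\mathcal F=\L+\frac1{2k}\big(\E_B\Psi-\E_\P f^2\big),\qquad
\Psi=\frac1{\alpha_1}\Big[\Big(\sum_i\sqrt{\alpha_0+\alpha_1a_i^2}\Big)^2-d^2\alpha_0\Big],
\end{equation}
with $\Psi=d\sum_ia_i^2$ when $\alpha_1=0$. If they fail, there are $\P,d,k$, with inputs in $\R^8$, and a trap in which $G$ has no zero.
\end{theorem}
\noindent{\bf Remark:} The main implication is (c)$\Rightarrow$(a). A field that is not a gradient may well converge, and for a rule close to uniform the non-gradient part is small. The theorem says that any such part, however small, can be turned into perpetual motion. In these examples $k$ is much larger than $d$. Theorem~\ref{thm:2} removes this restriction for evolutional dropout.

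\medskip
\noindent{\bf Remark:} The rules in (a) cost no more to evaluate than evolutional dropout. The variance that the mask adds to the output depends on $p$ through $\sum_ia_i^2/p_i$. For the rules in (a), Chebyshev's sum inequality bounds this by the uniform value $d\sum_ia_i^2$. For $\alpha_0=0$, that is $p_i\propto|u_i|\sigma_i$, it equals $(\sum_ia_i)^2$, which is the minimum over all $p$.

\subsection{Evolutional Dropout Is Universal}
Let $\D=\{\chi\le1\}\subset\R^n$ be compact, with $\chi$ smooth. A vector field $X$ \emph{points inward} if $\nabla\chi^\top X<0$ on $\{\chi=1\}$. We observe the network through its predictions at the first $n$ coordinate vectors,
\[
z(\theta)=\big(f_\theta(e_1),\dots,f_\theta(e_n)\big).
\]

\begin{theorem}\label{thm:2}
Let $m\ge2$ and $\eps>0$. Let $\D\subset(0,\infty)^n$ be a closed ball, and let $X$ be a smooth inward-pointing field on $\D$. There is a finitely supported distribution $\P$, with unit-norm inputs in $\R^{n+4}$ and labels bounded in terms of $\D$ alone, for which the following holds. For infinitely many widths $d$, evolutional dropout with $k=d/2$ has a trap $K$ and a time scale $\tau>0$ such that:
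\begin{enumerate}
\item[(i)] $z$ is smooth near $K$, $z(K)=\D$, and $\|\tau^{-1}\dot z-X(z)\|\le\eps$ on $K$.
\item[(ii)] At every point of $K$ we have $\L\le\eps$, and $\max_i|dp_i-1|\le\eps$ with probability at least $1-\eps$ over the mini-batch.
\item[(iii)] $K$ contains a forward invariant disk that $z$ maps diffeomorphically onto $\D$. On this disk $\dot z=\tau\widetilde X(z)$, where $\|\widetilde X-X\|_{C^1(\D)}\le\eps$.
\end{enumerate}
\end{theorem}
\noindent{\bf Remark:} By Proposition~\ref{prop:2}, the algorithm started in $K^\circ$ satisfies, with probability at least $1-C\sum_t\eta_t^2$,
\[
\Big\|z(\theta_t)-z(\theta_s)-\tau\sum_{i=s}^{t-1}\eta_iX(z(\theta_i))\Big\|\le\eps\Big(1+\tau\sum_{i=s}^{t-1}\eta_i\Big)\qquad\text{for all }s<t .
\]
Thus the test predictions can keep moving by amounts comparable to the labels while the training loss stays below $\eps$. By (ii), on most mini-batches every neuron is dropped with probability close to $e^{-1/2}$, as in uniform dropout. Properties (i) and (ii) come from strict inequalities on a compact set, so they survive small changes of the inputs, the labels and their probabilities.

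\medskip
Hyperbolic periodic orbits and horseshoes persist under $C^1$-small perturbations. Applying (iii) with $n=2$ and $n=3$ gives the following.

\begin{cor}
For every $m\ge2$, the mean flow of evolutional dropout with $k=d/2$ has a periodic orbit for some width and some data in $\R^6$. Hence, in general, no function of the weights strictly decreases along its nonconstant trajectories. For some width and some data in $\R^7$, it contains a suspended horseshoe.
\end{cor}

We briefly explain the mechanism. Rare examples can tie the neurons together, so that the weights of zero loss locally form an affine space with coordinate $z$. For $g=\sigma$, dropout pushes neuron $i$ with the force $-S|u_i|\nabla a_i/k$. The data fix the direction $\nabla a_i$. When $\Delta_i=0$, the factor $|u_i|=\|w_i\|^{1/2}$ is essentially a radial function of $z$. The total force is therefore a radial basis function network in $z$ with vector coefficients of our choice, and it can approximate any field. This argument needs $k$ to be large compared with the number of neurons. To reach $k=d/2$, we replace each neuron by many copies and show that evolutional dropout itself keeps the copies together.

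\section{Conclusion}
We have shown that evolutional dropout minimizes nothing in general, and that its dynamics can imitate any inward-pointing flow on a ball. Among smooth rules based on the outgoing weight and the root mean square activation, exactly the rules $p_i\propto\sqrt{\alpha_0+\alpha_1u_i^2\sigma_i^2}$ have an objective, and all others can fail to converge. The guarantees of~\cite{lgy} for linear models are unaffected, since the probabilities there are fixed. Our constructions are worst-case: the data are designed, the traps are thin, and the motion is slow. We do not know how often such behavior occurs on natural data from a random initialization.

\section{Supplement}
\subsection{Proof of Proposition 1}
Fix $B$ and $p$. The masked output at $x$ is the average of $k$ independent copies of $u_I(v_I^\top x)_+/p_I$, where $I\sim p$. Its mean is $f(x)$ and its variance is $\frac1k\big(\sum_iu_i^2(v_i^\top x)_+^2/p_i-f(x)^2\big)$. The expected masked loss on $B$ is therefore
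\[
\frac1{2m}\sum_{(x,y)\in B}\Big[(f(x)-y)^2-\frac1kf(x)^2\Big]+\frac1{2k}\sum_i\frac{a_i^2}{p_i}.
\]
Differentiating with $p$ fixed and averaging over $B$ gives~\eqref{eq:G}. For fixed $p$ and signs, this expression depends only on $w$. If $G_i$ denotes the $i$-th block of the bracket in~\eqref{eq:w}, the chain rule gives $\dot v_i=-|u_i|G_i$ and $\dot u_i=-s_iv_i^\top G_i$. Hence $\dot\Delta_i=0$ and $\dot w_i=-M_iG_i$. \qed

\subsection{Proof of Proposition 2}
Append the functions $V_b$ to $\varphi$. Decrease $\iota$ and $\eps$ so that $V_b(\theta_1)<1-\iota$ for all $b$ and $\eps<\iota/2$. There are finitely many batches and draws, so $\widehat G_t$ is bounded on $K$. The claim is void unless $\sum_t\eta_t^2<1/C$. By enlarging $C$, we may thus assume that each step from $K$ stays in a fixed compact neighborhood of $K$ in $O$, on which $\varphi$ is smooth, and changes each $V_b$ by less than $\iota/2$.

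Let $T$ be the first time at which $\theta_T\notin K$. For $t<T$, Taylor's formula gives
\[
\varphi(\theta_{t+1})-\varphi(\theta_t)=\eta_t\dot\varphi(\theta_t)+\eta_t\xi_t+O(\eta_t^2),
\]
where the $\xi_t$ are bounded martingale differences. By Doob's maximal inequality, \eqref{eq:track} holds for all $s<t\le T$ with probability at least $1-C\sum_t\eta_t^2$. Suppose that $T<\infty$ on this event, so that $V_b(\theta_T)>1$ for some $b$. Let $s-1$ be the last time before $T$ at which $V_b<1-\iota$. Then $V_b(\theta_s)<1-\iota/2$, and $\dot V_b(\theta_i)\le0$ for $s\le i<T$. Now~\eqref{eq:track} gives $V_b(\theta_T)<1$, a contradiction. \qed

\subsection{Two Lemmas}
The first lemma prescribes the weights of zero loss. Take $J\ge3$ neurons, indexed by $j=0,\dots,J-1$, with signs $s_j$. Define the unit vectors $\gamma_j=(\cos\frac{2\pi j}J,\sin\frac{2\pi j}J,1)/\sqrt2$, and let
\begin{equation}\label{eq:fam}
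w_j(z)=\big((-1)^js_j\rho\,(z+b_j),\ h_j(z),\ \beta_j\gamma_j\big)\in\R^n\times\R^{n'}\times\R^3,
\end{equation}
where $\rho,\beta_j>0$ and $h_j$ is affine. We write $w(z)=w^0+Ez$. The matrix $E$ is injective.

\begin{lemma}\label{lem:1}
For every compact $\D\subset\R^n$ there is a finite set $\mathcal R$ of unit inputs with two properties. For $x\in\mathcal R$, each $w_j(z)^\top x$ has a constant nonzero sign on $\D$. A small perturbation of $w(z)$ leaves the outputs on $\mathcal R$ unchanged if and only if it lies in the range of $E$.
\end{lemma}
\begin{proof}
A line can cut off any vertex, or any two adjacent vertices, of a convex polygon. So for $I=\{j\}$ or $I=\{j,j+1\}$ there is an open set of $c\in\R^3$ with $c^\top\gamma_i>0$ for $i\in I$ and $c^\top\gamma_i<0$ for $i\notin I$. Given $x'$ and $x''$, the input $(x',x'',c)$ activates exactly the neurons in $I$ for all $z\in\D$, once $c$ is scaled up enough.

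Write the perturbation of neuron $j$ as $((-1)^js_j\rho\zeta_j,\zeta_j',\zeta_j'')$. We use three kinds of inputs.
\begin{itemize}
\item Three linearly independent inputs $(0,0,c)$ with $I=\{j\}$. Their outputs are unchanged if and only if $\zeta_j''=0$.
\item The inputs $(-(-1)^js_j\rho^{-1}\nabla h_{j,l},e_l,c)$ for $l\le n'$, with $I=\{j\}$. Given the first condition, they impose $\zeta'_{j,l}=\nabla h_{j,l}^\top\zeta_j$.
\item The inputs $(e_l,0,c)$ for $l\le n$, with $I=\{j,j+1\}$ and $j\le J-2$. Given the first condition, they impose $\zeta_j=\zeta_{j+1}$.
\end{itemize}
Together these conditions describe the range of $E$. Normalizing the inputs does not change them.
\end{proof}

Suppose that the training inputs contain $\mathcal R$, and that each has a constant strict activation pattern and a constant output along $w(\D)$. Label each input by that output. Near $w(\D)$ the outputs are linear in $w$. With $H=\E_\P[\nabla_wf\,\nabla_wf^\top]$ we obtain
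\begin{equation}\label{eq:H}
\L=\tfrac12(w-w^0)^\top H(w-w^0),\qquad \tfrac12\nabla_w\E_\P f^2=Hw,\qquad \ker H=\operatorname{ran}E .
\end{equation}
The second lemma describes the motion near $w(\D)$ when $\mu=1/k$ is small.

\begin{lemma}\label{lem:2}
Consider $\dot w=-M(w)[H(w-w^0)+\mu F(w,\mu)]$, where $H\succeq0$, $\ker H=\operatorname{ran}E$, and $M\succ0$ and $F$ are smooth near $w(\D)\times\{0\}$. Evaluating at $w=w(z)$ and $\mu=0$, set
\[
\Gamma=E^\top M^{-1}E,\qquad \omega=E^\top F,\qquad Y=-\Gamma^{-1}\omega .
\]
Assume that $Y$ points inward on $\D=\{\chi\le1\}$. Extend the coordinate $z$ by $z=\Pi(w-w^0)$, where $\Pi E=I$. Then for every $\eps'>0$ and all small $\mu>0$ there is a compact set $K_0=\{\chi(z)\le1,\ V\le1\}$, with $V$ smooth and $z(K_0)=\D$, on which
\[
\|w-w(z)\|\le\eps',\qquad \|\mu^{-1}\dot w-EY(z)\|\le\eps' .
\]
Each of $\chi(z)$ and $V$ has a negative time derivative at the points of $K_0$ where it equals $1$. If $\D$ is a ball, $K_0$ contains a forward invariant graph over $\D$ on which $\mu^{-1}\dot z$ is within $\eps'$ of $Y$ in $C^1(\D)$.
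\end{lemma}
\begin{proof}
The vector $\nu(z)=-F-M^{-1}EY$ satisfies $E^\top\nu=0$, so it lies in $\operatorname{ran}H$. Put $e=\mu^{-1}H(w-w^0)-\nu(z)\in\operatorname{ran}H$. Then $(z,e)$ are coordinates, and $w=w(z)+\mu P(e+\nu(z))$ for a fixed linear map $P$. For $\|e\|\le1$, using $HE=0$ and $\dot z=O(\mu)$, we get
\[
\mu^{-1}\dot w=EY(z)-Me+O(\mu),\qquad \dot e=-HMe+O(\mu).
\]
Let $V=e^\top H^+e/\varsigma^2$, where $H^+$ is the pseudoinverse. Then $\varsigma^2\dot V=-2e^\top Me+O(\mu)$. Choosing first $\varsigma$ and then $\mu$ small proves all claims but the last.

For the last claim we use Fenichel's theorem~\cite{fenichel,jones} in the following form. Suppose that $\dot z=\mu A_1(z,e,\mu)$ and $\dot e=A_2(z,e,\mu)$ are smooth, that $A_2(z,0,0)=0$, and that $\partial_eA_2(z,0,0)$ has its spectrum in the open left half-plane for $z$ near a closed ball. Then for small $\mu$ there is a locally invariant graph $e=e_\mu(z)$ over the ball, and $e_\mu\to0$ in $C^1$. Here $\partial_eA_2=-HM$ on $\operatorname{ran}H$, which is stable by the computation of $\dot V$. For small $\mu$ the graph lies in $K_0$, and it is forward invariant because its flow points inward.
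\end{proof}

We apply Lemma~\ref{lem:2} to~\eqref{eq:w} with fixed values $\Delta_i=\Delta_i^0$. To obtain a trap in the full weight space, we add the conserved function $\sum_i(\Delta_i-\Delta_i^0)^2/\varsigma^2$ with a sufficiently small $\varsigma$. The strict inequalities persist by continuity, and compactness supplies $\iota$. We call this step \emph{thickening}.

\subsection{Proof of Theorem 1}
\paragraph{(a) implies (b) and (c).} Under (a), $\partial\Psi/\partial(a_i^2)=S/g_i$, so~\eqref{eq:G} gives $G=\nabla\mathcal F$. Near a regular point, each $a_i^2$ is a polynomial that is either positive or identically zero. Hence $\mathcal F$ is real analytic on the regular weights. A gradient trajectory of an analytic function that stays in a compact subset of its domain converges~\cite{loj}.

\paragraph{(b) implies (a).} Take the single input $x=1\in\R$ and two active neurons with $u_i>0$. Then $(u_1,a_1,u_2,a_2)$ are coordinates ranging over $(0,\infty)^4$. By~\eqref{eq:G}, (b) implies that the one-form
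\[
\vartheta=(g_1+g_2)\Big(\frac{a_1\,\dd a_1}{g_1}+\frac{a_2\,\dd a_2}{g_2}\Big)
\]
is closed. We show that this forces (a). Write $y_i=a_i^2$ and $g_i=\phi(u_i,y_i)$, so that
\[
2\vartheta=(1+g_2/g_1)\,\dd y_1+(1+g_1/g_2)\,\dd y_2 .
\]
The coefficient of $\dd u_2\wedge\dd y_1$ in $\dd\vartheta=0$ gives $\partial_u\phi=0$. The coefficient of $\dd y_1\wedge\dd y_2$ then gives $\phi(y_1)\phi'(y_1)=\phi(y_2)\phi'(y_2)$. So $\phi^2$ is affine and positive on $(0,\infty)$, and (a) follows by continuity of $g$.

\paragraph{(c) implies (a).} Suppose that (a) fails. By the previous paragraph, $\vartheta$ is not closed. We construct a trap without zeros, using~\eqref{eq:fam} with $n=2$, $n'=3$ and $b_j=0$. Let $x_0$ be the first coordinate vector of the middle block.

\emph{Step 1: a force with nonzero curl.} Choose a point and two tangent vectors on which $\dd\vartheta\ne0$. Take any map $z\mapsto(u_i(z),a_i(z))_{i=1,2}$ with this value and these partial derivatives at $0\in\R^2$. The pullback $\omega_0(z)^\top\dd z$ of $\vartheta$ has nonzero curl at $0$. We take the $a_i$ affine, and we define $u_i(z)>0$ by
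\[
u_i^4+\Delta_iu_i^2=\|h_i(z)\|^2+1,\qquad h_i(z)=\big(a_i(z),\,1+\ell_i^\top z,\,0\big).
\]
The choice of $\Delta_i\in\R$ gives any value of $u_i(0)$, and the choice of $\ell_i\in\R^2$ gives any gradient. A neuron with this $h_i$ and $\Delta_i$, and with $\beta_j=1$, is called a \emph{driver} of type $i$. Its $|u|$ tends to $u_i(z)$ as $\rho\to0$.

\emph{Step 2: a metric in which the force circulates.} Put $\omega^*(z)=\omega_0(z)+\Lambda(z-z^*)$, where $z^*=\omega_0(0)/\Lambda$. For large $\Lambda$,
\[
\omega^*(z)=(A+Q)z+O(\|z\|^2),
\]
where $A$ is positive definite and $Q$ is antisymmetric and nonzero, hence invertible. Let
\[
X(z)=-A^{-1}Qz+(r^2-z^\top Az)z .
\]
On the ellipse $z^\top Az=r^2$ we have $X^\top\omega^*=-(Qz)^\top A^{-1}Qz+O(r^3)$, which is negative for small $r$. Fix such an $r$, small enough that $a_1,a_2>0$ near the ellipse. Then $X^\top\omega^*<0$ on a thin annulus $\D=\{(z^\top Az-r^2)^2/r_0^2\le1\}$. In particular $X$ has no zero on $\D$. It points inward, since $z^\top AX=(r^2-z^\top Az)z^\top Az$. The matrix
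\[
\Gamma^*=\frac{\omega^*\omega^{*\top}}{-X^\top\omega^*}+I-\frac{XX^\top}{\|X\|^2}
\]
is positive definite on $\D$ and satisfies $\Gamma^*X=-\omega^*$.

\emph{Step 3: neurons that realize the metric.} For $y\in\R^2$ and $\beta>0$, let
\[
P_\beta(y)=\frac1{\|y\|^2+\beta^2}\Big(I-\frac{yy^\top}{\|y\|^2+\beta^2}\Big).
\]
Then $0\preceq P_\beta(y)\preceq\|y\|^{-2}I$. In polar coordinates, the integral of $P_\beta$ over any fixed disk centered at $0$ is $(\pi\log(1/\beta)+O(1))I$ as $\beta\to0$. So $P_\beta/(\pi\log(1/\beta))$ is an approximate identity on compactly supported functions. For invertible $T$ and continuous, compactly supported $\psi\ge0$,
\[
\frac{|\det T|}{\pi\log(1/\beta)}\int\psi(z')\,T^\top P_\beta(T(z-z'))\,T\,\dd z'\ \longrightarrow\ \psi(z)\,T^\top T
\]
uniformly on $\D$. A partition of unity approximates $\Gamma^*$ by finite sums of terms $\psi\,T^\top T$. Fixing a small $\beta$ and passing to Riemann sums, we approximate $\Gamma^*$ uniformly, as closely as we wish, by a finite sum
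\begin{equation}\label{eq:sum}
\sum_j\lambda_jT_j^\top P_\beta(T_j(z-z_j))T_j,\qquad\lambda_j>0 .
\end{equation}
For each term we add a \emph{guide} neuron with $s_j=1$, $h_j(z)=(-\rho,T_j(z-z_j))$, $\beta_j=\beta$ and $\Delta_j=\lambda_j\bar\Delta$. Guides are inactive on $x_0$. The matrix $M_j^{-1}$ has the eigenvalue $(2u_j^2+\Delta_j)^{-1}$ along $w_j$, and the eigenvalue $u_j^{-2}=(\Delta_j+u_j^2)/\|w_j\|^2$ on $w_j^\perp$. Hence
\[
M_j^{-1}/\bar\Delta\ \longrightarrow\ \frac{\lambda_j}{\|w_j\|^2}\Big(I-\frac{w_jw_j^\top}{\|w_j\|^2}\Big)\qquad\text{as }\bar\Delta\to\infty .
\]
The contribution of any fixed number of drivers to $\Gamma/\bar\Delta$ vanishes in this limit. So $\Gamma/\bar\Delta$ tends uniformly to~\eqref{eq:sum} as first $\bar\Delta\to\infty$ and then $\rho\to0$.

\emph{Step 4: the data.} The network consists of the guides and of $N$ drivers of each type and each sign. The drivers cancel on $x_0$, so $f(x_0)=0$ along $w(\D)$. Let $\P_0$ give mass $1-q'$ to $x_0$ and spread mass $q'$ over the set $\mathcal R$ of Lemma~\ref{lem:1}, with labels as in~\eqref{eq:H}.

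We add two inputs $(e_l/\rho,0,c)$, $l=1,2$, that activate only neuron $0$. Their outputs along $w(\D)$ are $z_l$ plus a constant, and we label them so that their residuals are $z_l-z_l^*$. Let $\P$ give mass $4N^2\Lambda\mu$ to each of them, where $\mu=1/k$, and follow $\P_0$ otherwise. Then~\eqref{eq:w} has the form required in Lemma~\ref{lem:2}, with $H$ computed from $\P_0$. Since $E^\top H=0$,
\[
\omega=E^\top\Omega+4N^2\Lambda(z-z^*),
\]
where $\Omega$ is also computed from $\P_0$.

On a batch consisting of copies of $x_0$,
\[
S=2N(g_1+g_2)+\sum_{\text{guides}}g(|u_j|,0).
\]
The last sum is bounded uniformly in $N$, $\rho\le1$ and $\bar\Delta$, because $u_j^2\le\|w_j\|$ for guides and $g$ is continuous. On this batch, the integrand of $E^\top\Omega$ equals $2NS\sum_{i=1,2}a_i\nabla a_i/g_i$. After division by $4N^2$, it tends uniformly to $\omega_0$ as $N\to\infty$ and $\rho\to0$. The other batches contribute $O(q')$ once the remaining parameters are fixed.

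We now choose, in this order, the sum~\eqref{eq:sum}, a large $N$, a small $\rho$, the set $\mathcal R$, a large $\bar\Delta$ and a small $q'$. This makes $\omega/(4N^2)$ and $\Gamma/\bar\Delta$ as close as we wish to $\omega^*$ and $\Gamma^*$. Hence $\bar\Delta Y/(4N^2)$ is close to $X$, so $Y$ points inward and has no zero on $\D$. For large $k$, Lemma~\ref{lem:2} and thickening give a trap in which $\dot w\ne0$. No trajectory starting in $K^\circ$ converges, so (c) fails. \qed

\subsection{Proof of Theorem 2}
We first prove a density lemma, by the duality method of~\cite{cybenko}. Let
\[
r_{b,\beta}(z)=(\|z+b\|^2+1+\beta^2)^{1/4}.
\]

\begin{lemma}\label{lem:3}
For every $\delta>0$, the functions $r_{b,\beta}-r_{0,\delta}$ with $\|b\|<\delta$ and $0<\beta<\delta$ span a dense subspace of $C^1(\D)$.
\end{lemma}
\begin{proof}
Let a continuous linear functional $\Phi$ annihilate them. The function $\Phi(r_{b,\beta})$ is real analytic in $(b,\beta)\in\R^{n+1}$ and constant on an open set, so it is constant. Thus $\Phi\big((\|z\|^2+2b^\top z+s)^{1/4}\big)$ is constant on $\{s>1+\|b\|^2\}$. For a multi-index $\alpha$, applying $\partial_s\partial_b^\alpha$ at $b=0$ gives
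\[
\Phi\big(z^\alpha(1+\|z\|^2/s)^{-3/4-|\alpha|}\big)=0\qquad(s>1).
\]
Letting $s\to\infty$ shows that $\Phi$ vanishes on polynomials, so $\Phi=0$.
\end{proof}

We may assume that $\eps\le1$ is so small that every field within $\eps$ of $X$ points inward. Let $x_0=e_{n+1}$ and $R=\max_\D\|z\|+4$, and put
\[
\mathcal W=\{W\in\R^{n+4}:\ W^\top x_0\ge\tfrac12,\ \|W\|\le R\}.
\]
Fix a basis $\mathcal X$ of unit vectors so close to $x_0$ that $W^\top x\ge\frac14$ for all $W\in\mathcal W$ and $x\in\mathcal X$. Below, $C$ and $c_*$ denote positive constants that depend only on $\D$, $X$ and $m$. The parameters are chosen in the order
\[
\kappa,\quad\delta,\quad(J,b_j,\beta_j,c_j),\quad q,\quad\mathcal R,\quad q',\quad\eps',\quad N .
\]
The value of $\kappa\in(0,\frac12]$ is specified in Step 4, and it depends only on $\D$, $X$ and $m$.

\emph{Step 1: normalization.} Take all $s_i=1$ and $\Delta_i=0$, and write $w_i=\frac2dW_i$. Then $u_i^2=\frac2d\|W_i\|$. For $g=\sigma$, equation~\eqref{eq:w} becomes
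\begin{equation}\label{eq:W}
\dot W_i=-M(W_i)G_i,\qquad
G_i=\E_\P\big[((1-\tfrac1k)f-y)\,x\,\mathbf 1\{W_i^\top x>0\}\big]+\frac1k\|W_i\|^{1/2}\nabla A(W_i).
\end{equation}
Here $M(W)=\|W\|I+WW^\top/\|W\|$ and
\[
f=\frac2d\sum_i(W_i^\top x)_+,\qquad \bar S_B=\frac1d\sum_i\frac{a_B(W_i)}{\|W_i\|^{1/2}},\qquad A(W)=2\,\E_B[\bar S_Ba_B(W)],
\]
and $\bar S_B$ is held fixed when $A$ is differentiated. The width enters only through averages. So a network made of $N$ exact copies of each of $J$ neurons follows the same equations as the \emph{narrow} network of width $J$ with the same $k$.

\emph{Step 2: the narrow network and the data.} Let $J\ge4$ be even, and let
\[
W_j(z)=\big((-1)^j(z+b_j),\ 1+q\,c_j^\top z,\ \beta_j\gamma_j\big).
\]
For even $j$ we take $b_j=0$ and $\beta_j=\delta$. For odd $j$ we take $\|b_j\|<\delta$, $0<\beta_j<\delta$ and $c_{j-1}=-c_j$. Then $w_j=\frac2JW_j$ has the form~\eqref{eq:fam}. For small $\delta$ and $q$, each $W_j(z)$ lies in the interior of $\mathcal W$, we have $\|\partial_zW_j\|\le2$, and $e_1,\dots,e_n$ activate exactly the even neurons. Hence $f(e_l)=z_l$, and near $w(\D)$ the predictions $z(\theta)$ serve as the extended coordinate in Lemma~\ref{lem:2}.

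The inputs $x_0$ and $\mathcal X$ activate every neuron. Their outputs do not depend on $z$, because $\sum_jW_j(z)$ does not. Let $\P$ give mass $1-q-q'$ to $x_0$, spread mass $q$ uniformly over $\mathcal X$, and spread mass $q'$ uniformly over the set $\mathcal R$ of Lemma~\ref{lem:1}. We require $m(q+q')\le\eps/2$. We label the inputs as in~\eqref{eq:H}, so the labels lie in $[0,2R]$. Lemma~\ref{lem:2} will be applied with $F=\Omega-Hw$, for which
\begin{align}
\omega&=\frac4J\sum_j\|W_j\|^{1/2}(\partial_zW_j)^\top\E_B[\bar S_B\nabla a_B(W_j)],\label{eq:om}\\
\Gamma&=\frac2J\sum_j(\partial_zW_j)^\top M(W_j)^{-1}\partial_zW_j .\nonumber
\end{align}

\emph{Step 3: choosing the slow field.} Set $q'=0$ for the moment, and write $r_j=r_{b_j,\beta_j}$. On a batch of copies of $x_0$ we have $\nabla a_B=x_0$, and $(\partial_zW_j)^\top x_0=qc_j$. Batches with exactly one draw from $\mathcal X$ have probability $mq+O(q^2)$, and the remaining batches have probability $O(q^2)$. Therefore, in $C^1(\D)$,
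\[
\omega=q\Big(S_1\cdot\frac4J\sum_jr_jc_j+\omega_1\Big)+O(q^2),\qquad\Gamma=\Gamma_1+O(q).
\]
Here $S_1=\frac1J\sum_j1/r_j$, and $\Gamma_1$ is $\Gamma$ at $q=0$. The field $\omega_1$ is $m$ times the expression~\eqref{eq:om}, with the weights taken at $q=0$ and with $B$ consisting of $m-1$ copies of $x_0$ and one uniform element of $\mathcal X$.

The functions $S_1,\omega_1,\Gamma_1$ do not involve the $c_j$. They are averages, over neurons or pairs of neurons, of smooth functions of the weights, and these functions depend only on the parities of the indices. At $q=0$, the vector $W_j(z)$ differs from $((-1)^jz,1,0)$ by a constant of norm at most $2\delta$. So $S_1,\omega_1,\Gamma_1$ are within $C\delta$ in $C^1(\D)$ of functions $S_0>0$, $\omega_0$ and $\Gamma_0\succ0$ that depend only on $\D$ and $m$. This bound is uniform in $J$ and in the choice of the $b_j$ and $\beta_j$.

We have $\sum_jr_jc_j=\sum_{j\text{ odd}}(r_j-r_{0,\delta})c_j$. By Lemma~\ref{lem:3}, we can choose $J,b_j,\beta_j,c_j$ so that
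\[
\Big\|\frac4J\sum_jr_jc_j+\frac{\kappa\Gamma_0X+\omega_0}{S_0}\Big\|_{C^1(\D)}\le\delta .
\]
Then $\|Y/q-\kappa X\|_{C^1}\le C\delta+O(q)$. For fixed $q$ and $\mathcal R$, restoring $q'$ changes $Y$ by $O(q')$ in $C^1$. Taking $\delta$, $q$ and $q'$ small in turn gives
\[
\|Y/(\kappa q)-X\|_{C^1(\D)}\le\eps/4 .
\]
Set $\tau=\kappa q/k$ and apply Lemma~\ref{lem:2} with a small $\eps'$. For all large $k$, we obtain a set $K_0$ on which the narrow network satisfies (i), (iii) and the bound on $\L$, each with $\eps/2$ in place of $\eps$. On $K_0$ we also have $W_j\in\mathcal W$ and
\begin{equation}\label{eq:slow}
\|k\dot W_j\|\le C\kappa q,\qquad\|kG_j\|\le C\kappa q .
\end{equation}

\emph{Step 4: the copies stay together.} Let $d=JN$ and $k=d/2$, with $N$ large enough for Step 3. Divide the neurons into $J$ groups of size $N$. Now let $W_j$ denote the mean of group $j$, let $D_i$ be the deviation of neuron $i$ from its group mean, and let $\mathbf D=(D_i)_i$. For small $\mathbf D$, all neurons in a group share one activation pattern. So $z$, $\L$ and the first term of $G_i$ depend only on the means. The deviations sum to zero in each group, so $\bar S_B$ differs from its narrow value by $O(\|\mathbf D\|^2)$. It follows that the means obey the narrow equations up to $O(\|\mathbf D\|^2)$. Up to an error of the same order, a deviation $D$ from the mean $W=W_j$ obeys
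\[
k\dot D=-\partial M(W)[D]\,kG_j-M(W)\,\partial\big(\|W\|^{1/2}\nabla A(W)\big)[D].
\]
We first study this linear equation, with the means in $K_0$ following the narrow flow. The function $A$ is positively homogeneous of degree one, so $W^\top\nabla A=A$ and $\nabla^2A\,W=0$. Put $\widehat W=W/\|W\|$ and $D_\parallel=\widehat W^\top D$. By~\eqref{eq:slow},
\begin{equation}\label{eq:D}
k\dot D=-\|W\|^{3/2}\nabla^2A\,D-\frac12\|W\|^{1/2}\Big(\nabla A+\frac A{\|W\|}\widehat W\Big)D_\parallel+\mathrm{err},\qquad\|\mathrm{err}\|\le C\kappa q\|D\| .
\end{equation}

We need three bounds on $A$. The inputs have unit norm, so $\|\nabla A\|\le C$. The batch of copies of $x_0$ has probability at least $\frac12$, so $A(W)\ge c_*$. Finally, we claim that
\begin{equation}\label{eq:hess}
D^\top\nabla^2A(W)D\ge c_*q\,(\|D\|^2-D_\parallel^2).
\end{equation}
Every $a_B$ is convex, so it suffices to keep the batches $B_x$ that consist of $m-1$ copies of $x_0$ and one $x\in\mathcal X$. Each has probability at least $q/(n+4)$, and on each we have $\bar S_B\ge\frac14R^{-1/2}$. Since $m\ge2$, the function $a_{B_x}(W)$ is a Euclidean norm of the pair $(W^\top x_0,W^\top x)$. Its Hessian therefore vanishes on $D$ only if $(D^\top x_0,D^\top x)$ is a multiple of this pair. The multiple must be $D^\top x_0/W^\top x_0$, which does not depend on $x$. If this holds for every $x$ in the basis $\mathcal X$, then $D$ is parallel to $W$. So $\sum_x\nabla^2a_{B_x}(W)$ has kernel exactly $\R W$, and compactness of $\mathcal W$ gives~\eqref{eq:hess}.

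From~\eqref{eq:D}, these three bounds, and $\|k\frac{\dd}{\dd t}\widehat W\|\le C\kappa q$, we obtain
\begin{align*}
\frac k2\frac{\dd}{\dd t}\|D\|^2&\le-c_*q(\|D\|^2-D_\parallel^2)+C|D_\parallel|\,\|D\|+C\kappa q\|D\|^2,\\
\frac k2\frac{\dd}{\dd t}D_\parallel^2&\le-c_*D_\parallel^2+C\kappa q|D_\parallel|\,\|D\| .
\end{align*}
These constants do not depend on $\kappa$ or on any later parameter. We take $\kappa\le\min\{\frac12,\frac{c_*}{2C},\frac{c_*^2}{8C^2}\}$. Then $U=\|D\|^2+D_\parallel^2/(\kappa q)$ satisfies
\[
\frac k2\dot U\le-\frac{c_*q}2\|D\|^2+2C|D_\parallel|\,\|D\|-\frac{c_*}{2\kappa q}D_\parallel^2\le-\frac{c_*q}4\|D\|^2 .
\]
For the full equations, summing over the neurons gives
\[
\frac k2\frac{\dd}{\dd t}\sum_iU_i\le-\frac{c_*q}4\|\mathbf D\|^2+O(\|\mathbf D\|^3).
\]

\emph{Step 5: the trap.} Consider the weights whose group means lie in $K_0$ and for which $\sum_iU_i/\varsigma^2\le1$. For small $\varsigma$, each of the three defining functions has a negative time derivative where it equals $1$. Thickening gives a trap $K$, and (i) and the bound on $\L$ hold on $K$ by continuity. The disk from Step 3, with $\mathbf D=0$ and all $\Delta_i=0$, gives (iii).

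It remains to bound the probabilities. With probability at least $1-\eps$, the batch consists of copies of $x_0$. On this batch, when all $\Delta_i=0$, the probability $p_i$ is proportional to $W_i^\top x_0/\|W_i\|^{1/2}$. As $\delta$, $q$, $\eps'$ and $\varsigma$ become small, this ratio tends to $(1+\|z\|^2)^{-1/4}$, uniformly in $i$. Hence $\max_i|dp_i-1|\le\eps/2$, and the bound $\eps$ survives thickening. This proves (ii). \qed

\end{document}
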